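# Curiosity Is Enough: Greedy Information About the Best Value Attains the Lai–Robbins Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Info-p is the bandit policy that always pulls the arm most informative about the largest mean reward. In Bayesian optimization the same rule is called max-value entropy search. It has no reward term and no tuning parameter. Reddy, Celani and Vergassola (2016) argued heuristically that it nevertheless has asymptotically optimal cumulative regret, but a proof has been available only for a simplified surrogate with independent Gaussian arms. We prove their claim for the exact rule and determine its regret up to a bounded term. Each suboptimal arm is pulled $(\log T-\frac12\log\log T)/d+O(1)$ times in expectation, where $d$ is its Kullback–Leibler divergence to an optimal arm. This holds for any number of arms, with ties allowed, in every one-parameter exponential family with general independent priors. It also holds for every nondegenerate Gaussian process prior on a finite domain. Finally, we determine the exponent at which the curiosity coefficient must grow for the corresponding active inference rule to be optimal.

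## 1. Introduction

A bandit policy must both earn reward and acquire information. Optimal policies usually give reward an explicit role, through an upper confidence bound, a posterior sample or an estimate of regret. A policy that values only information would seem bound to explore too much.

Reddy et al. (2016) proposed an exception. Their policy, *Info-p*, greedily acquires information about the *value* of the best arm. They claimed that it attains the Lai–Robbins lower bound, on the basis of simulations and an asymptotic calculation for two Bernoulli arms. The calculation assumes that the best arm has already received almost all pulls. It does not control the rare histories in which that arm is underestimated, and such histories can dominate expected regret.

Barbier-Chebbah et al. (2023) describe the claim as unproved and the exact rule as difficult to analyze even for two arms. They prove first-order optimality of a closed-form surrogate for Gaussian rewards. For the same rule in Bayesian optimization, Takeno (2026) lists regret guarantees as an open problem. This leaves the question:

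> Does greedy acquisition of information about the optimal value, with no incentive to collect reward, achieve *optimal cumulative regret*?

We show that it does, through three results.

First, Theorem 5.1 establishes **consistent learning at the predicted rate**. Almost surely, the posterior probability that a suboptimal arm is best is $T^{-1+o(1)}$.

Second, Theorem 6.1 gives the **expected regret up to a bounded term**, with the Lai–Robbins leading constant. It covers exponential families, correlated Gaussian priors, and approximate maximization of the information gain.

Third, Theorem 7.1 identifies a **critical exponent for curiosity**. If information has weight $t^a$ against a bounded reward objective, the policy is optimal for every $a>1$. For every $a<1$, it has polynomial regret on some instance.

Our starting point is the *sufficient curiosity* argument of Li et al. (2026). They arrange that the information gained by the chosen action dominates a measure of error. Since information is limited, this one comparison controls both learning and regret. They obtain the comparison through a condition on a coefficient. We show that when the target is the maximal value, a comparison of this kind holds automatically.

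## 2. Preliminaries

### 2.1 Stochastic Bandits

Let $P_u(dy)=e^{uy-\psi(u)}\nu(dy)$ be an exponential family indexed by an open interval $\Theta$, with $\psi''>0$. The mean $\psi'(u)$ increases with $u$. Write
$$D(u,v)=\mathrm{KL}(P_u\|P_v)=\psi(v)-\psi(u)-(v-u)\psi'(u).$$

There are $K\ge2$ arms with fixed unknown parameters $\theta\in\Theta^K$. The $k$-th pull of arm $j$ returns $Y_{j,k}\sim P_{\theta_j}$, and all entries of this *reward table* are independent. Let $A_t$ be the arm pulled in round $t$, and let $N_j(T)$ count the pulls of $j$ in the first $T$ rounds. Put $\theta^*=\max_j\theta_j$. For a suboptimal arm $i$, put $\Delta_i=\psi'(\theta^*)-\psi'(\theta_i)$ and $d_i=D(\theta_i,\theta^*)$. The regret is
$$R_T=\sum_{i:\theta_i<\theta^*}\Delta_i\,\mathbb E N_i(T).$$

**Lower bound.** Suppose a policy has $R_T=o(T^b)$ for every $b>0$ and every $\theta$. Lai and Robbins (1985, Theorem 2) show that, for every suboptimal $i$ and every $a<1$,
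$$\mathbb P\big(N_i(T)\ge a\log T/d_i\big)\to1. \tag{1}$$
A policy is therefore called *asymptotically optimal* if $R_T/\log T\to\sum_i\Delta_i/d_i$ on every instance.

### 2.2 Bayesian Models

The agent represents $\theta$ by a random vector $\vartheta$. We allow two kinds of prior.

**Model I (independent arms).** The coordinates have independent proper priors $\Pi_j$ with positive continuous densities on $\Theta$, and $\int D(u,v)\,\Pi_j(du)<\infty$ for every $v\in\Theta$. Examples are the Beta–Bernoulli model of Reddy et al., the Gamma–Poisson model and the Gaussian model.

**Model II (Gaussian process).** Here $P_u=\mathcal N(u,1)$ and $\vartheta\sim\mathcal N(m^0,\Lambda^{-1})$, for any $m^0$ and any positive definite $\Lambda$. Any known common noise variance reduces to this case by rescaling.

The symbols $\mathbb P$ and $\mathbb E$ refer to the true parameter $\theta$. Expectations under a posterior $q$ are written $\mathbb E_q$.

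## 3. Max-Value Information Links Learning to Reward

Let $q_t$ be the posterior at the start of round $t$, and let $M=\max_j\vartheta_j$. For a new reward $Y_j\sim P_{\vartheta_j}$, define the mutual informations
$$I_j(t)=I_{q_t}(M;Y_j),\qquad J(t)=\max_j I_j(t).$$
Since $\psi'$ is increasing, $I_j(t)$ is also the information about the largest mean. **Info-p** chooses $A_t\in\arg\max_j I_j(t)$. It is the infinite-curiosity limit of the active inference rule
$$A_t\in\arg\max_j\big\{\beta_t I_j(t)-\mathbb E_{q_t}h(Y_j)\big\}, \tag{2}$$
where $h$ assigns a cost to each outcome. This is the rule studied by Li et al. (2026), with $M$ as the quantity of interest. Their regret bound grows linearly with the curiosity coefficient $\beta_t$, so it says nothing about this limit.

Wang and Jegelka (2017) use the same objective under the name *max-value entropy search*. Their regret analysis concerns an approximation based on one sampled maximum. It was questioned by Takeno et al. (2022), and Takeno et al. (2024) proved a Bayesian regret bound for a one-sample variant. These results do not cover maximization of $I_j(t)$ itself.

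The closest rigorous result is Theorem 1 of Barbier-Chebbah et al. (2023). It gives the leading regret term of their surrogate for independent Gaussian arms with a flat prior. They leave exponential families and general priors to future work, and identify reaching the asymptotic regime as the main obstacle.

Our proof also borrows from the analysis of other Bayesian policies. Comparing information with squared error through Pinsker's inequality follows Russo and Van Roy (2016). Controlling underestimation through reciprocal posterior probabilities follows Agrawal and Goyal (2013). Posterior tail estimates play a role like that in Kaufmann (2018).

## 4. Performance Evaluation in Learning and Optimization

**Definition 4.1 (Posterior Error Mass).** Let $w_t$ be the probability under $q_t$ that $\max_j\vartheta_j$ is attained at an arm $i$ with $\theta_i<\theta^*$.

**Definition 4.2 (Oracle Test).** For a suboptimal arm $i$, let
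$$S_{i,n}=\sum_{k\le n}\log\frac{dP_{\theta_i}}{dP_{\theta^*}}(Y_{i,k}),\qquad \tau_i(L)=\min\{n:S_{i,n}>L\}.$$
Thus $\tau_i(L)$ is the sample size of a one-sided sequential likelihood ratio test that knows both $\theta_i$ and $\theta^*$. The relevant threshold will be
$$L_T=\log T-\tfrac12\log\log T\qquad(T\ge3).$$

## 5. Self-Consistent Learning

**Theorem 5.1 (Posterior Consistency of Info-p).** *Assume the following.*

- *(i) **Regular model.** The agent uses Model I or Model II.*
- *(ii) **Fixed instance.** The parameter $\theta\in\Theta^K$ has at least one suboptimal arm.*
- *(iii) **Dominant curiosity.** For some $\kappa\in(0,1]$ and some deterministic $\epsilon_t=o(1/t)$, every round satisfies*
$$I_{A_t}(t)\ge\kappa J(t)-\epsilon_t.$$

*Then, almost surely, $q_T$ converges weakly to the point mass at $\theta$, and*
$$\frac{N_i(T)}{\log T}\to\frac1{d_i}\quad\text{for every suboptimal } i,\qquad w_T=T^{-1+o(1)}.$$

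*Proof.* See Appendix B.

### 5.1 Interpretation of Assumptions

- **Regular model** gives the prior full support. The true parameter need not be drawn from it.
- **Fixed instance** allows ties among optimal arms and among suboptimal arms.
- **Dominant curiosity** holds for Info-p with $\kappa=1$ and $\epsilon_t=0$, under any tie-breaking rule. No forced exploration is used.

### 5.2 Interpretation of Convergence Rate

In both models we prove
$$J(t)\ \ge\ c\,\mathrm{Var}_{q_t}\big(g(M)\big) \tag{3}$$
for a fixed strictly increasing function $g$. This inequality takes the place of the sufficient curiosity condition. While the optimal value is uncertain, some arm is informative about it.

A well-sampled arm with $n$ pulls offers information $O(1/n)$. A suboptimal arm eventually offers information comparable to its posterior probability of exceeding $\theta^*$. Balancing the two gives the rate $1/T$ predicted by Reddy et al.

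## 6. Optimal-Regret Optimization

Almost sure convergence does not control expected regret. The next theorem accounts for the rare histories too.

**Theorem 6.1 (Regret of Info-p).** *Under conditions (i)–(iii) of Theorem 5.1, every suboptimal arm satisfies*
$$\mathbb E N_i(T)=\frac{\log T-\frac12\log\log T}{d_i}+O(1),\qquad \sup_{T\ge3}\mathbb E\big|N_i(T)-\tau_i(L_T)\big|<\infty.$$
*In particular, the policy is asymptotically optimal, and*
$$R_T=\Big(\log T-\tfrac12\log\log T\Big)\sum_{i:\theta_i<\theta^*}\frac{\Delta_i}{d_i}+O(1).$$

*Proof.* See Appendix C.

### 6.1 Interpretation of Assumptions

Full support cannot simply be dropped. Take Gaussian rewards, $\vartheta_1\sim\mathcal N(0,1)$ and $\vartheta_2=2\vartheta_1$. Then $M$ determines $\vartheta_1$, so $I_j=\frac12\log(1+j^2\mathrm{Var}_q\vartheta_1)$. Info-p always pulls arm 2 and has linear regret at $\theta=(-1,-2)$. By Theorem 6.1, adding any positive multiple of the identity to this prior covariance restores asymptotic optimality.

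### 6.2 Interpretation of the Regret Expansion

- **The leading term** matches (1).
- **The second term** comes from the factor $n^{-1/2}$ in a posterior tail. Negative corrections of order $\log\log T$ are known for other policies (Honda and Takemura, 2015; see also Garivier et al., 2019). We do not claim that $\frac12$ is the best coefficient over all policies.
- **The remainder** contains the entire effect of the prior, its correlations, and misleading early rewards.

### 6.3 Practical Usability and Implications

The information gain need only be maximized within a constant factor and an additive $o(1/t)$. Condition (iii) thus gives a criterion for a cheaper acquisition function to inherit both terms of the expansion. We have not verified it for the approximations in common use.

## 7. How Much Curiosity Is Sufficient?

Marković et al. (2021) found empirically that an active inference agent seeking information about all arm parameters is not asymptotically efficient. With $M$ as the target, efficiency depends on the growth of $\beta_t$.

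**Theorem 7.1 (Critical Curiosity Exponent).** *Consider rule (2) in Model I or II, with $\beta_t>0$ and a measurable cost $h:\mathbb R\to[0,1]$.*

1. *If $\beta_t/t\to\infty$, the conclusions of Theorems 5.1 and 6.1 hold on every instance with a suboptimal arm.*
2. *If $h$ is strictly decreasing and $\beta_t\le t^a$ for some $a<1$ and all large $t$, then $\limsup_T R_T/T^b=\infty$ for some $\theta$ and some $b>0$.*

*Proof.* See Appendix D.

For this target, no amount of curiosity is excessive. Part 1 holds even if $h$ favors low rewards.

## 8. Conclusion and Limitation

Greedy information about the best value attains the Lai–Robbins bound, as Reddy et al. claimed. Each suboptimal arm receives the sample size of an oracle sequential test, up to a bounded expected error.

The remainder depends on the instance, the prior and $K$, and may be large. We prove no minimax bound. Continuous domains and multiparameter reward families are not covered, and Theorem 7.1 leaves borderline schedules such as $\beta_t=t$ undecided.

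## Impact Statement

This work is theoretical. Its guarantees are asymptotic and assume a correct reward family, so they do not certify performance over short horizons.

## Appendix A. The Decision Boundary

The letters $c,C$ denote positive deterministic constants that may change between lines. They may depend on the model, the instance and the parameters of the policy. We write $\asymp$ for equality up to such constants.

Fix $r\in(0,1)$ such that every suboptimal arm has $\theta_i\le\theta^*-5r$, and
$$\mathcal C=[\min_j\theta_j-3r,\ \theta^*+3r]\subset\Theta.$$

The posterior $q=q_t$ is determined by the reward table and the counts $n_j=N_j(t-1)$, with $t=1+\sum_jn_j$. We therefore regard $q,I_j,J$ as defined for *every* count vector, whether or not the policy reaches it. Let $\hat\theta_{j,n}$ be the maximum likelihood estimate from the first $n$ rewards of arm $j$, and put $\hat\theta_j=\hat\theta_{j,n_j}$. Write
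$$\pi_j(x)=q(\vartheta_j>x),\qquad F(x)=q(M\le x),\qquad \Xi_{j,n}=\sum_{k\le n}\big(Y_{j,k}-\psi'(\theta_j)\big).$$

The following proposition does not involve the policy. It is proved in Appendices E and F.

**Proposition A.1.** *In either model there is a function $W\ge1$ of the reward table, with $\mathbb EW<\infty$, such that the following hold almost surely for all count vectors. Call arm $j$* settled *if $n_j\ge W$.*

**(a)** *$q(\|\vartheta-\theta\|_\infty\le r)\ge1/W$, and $\pi_j(\theta^*+2r)\ge e^{-Cn_j-W}$ for every $j$.*

**(b)** *If $j$ is settled, then $|\hat\theta_j-\theta_j|\le n_j^{-2/5}\le r/8$, and for $0\le\delta\le r$,*
$$ce^{-Cn_j\delta^2}\le q(\vartheta_j>\hat\theta_j+\delta)\le q(|\vartheta_j-\hat\theta_j|>\delta)\le Ce^{-cn_j\delta^2}.$$

**(c)** *If all arms are settled, $i$ is suboptimal and $|x-\theta^*|\le r$, then $\pi_i(x)\asymp n_i^{-1/2}e^{-n_iD(\hat\theta_i,x)}$.*

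**(d)** *$J\ge c(z-x)^2F(x)(1-F(z))$ whenever $\theta^*-2r\le x<z\le\theta^*+2r$. Also $J\ge c/(t+W)$.*

**(e)** *If $j$ is settled, then $I_j\le C/n_j$.*

**(f)** *If $i$ is settled and suboptimal, and $x\in[\theta^*-2r,\theta^*]$, then*
$$I_i\le C\Big(1+\frac{\log t}{n_i}\Big)\Big(\pi_i(x)+\frac{F(x)+J}{n_i}\Big).$$

**(g)** *If all arms are settled, $x\in[\theta^*,\theta^*+r]$, and a suboptimal arm $i$ attains $\max_j\pi_j(x)$, then $J\ge c\,\pi_i(x)$.*

By (a), both $1-F(\theta^*-r)$ and $F(\theta^*+r)$ are at least $1/W$. The first part of (d) then gives
$$F(\theta^*-2r)+1-F(\theta^*+2r)\le CWJ. \tag{4}$$

For the rest of this appendix assume (i)–(iii). By (d) and $\epsilon_t=o(1/t)$, there is $C_0\ge1$ such that
$$t\ge C_0W\quad\Longrightarrow\quad J\ge c/t\ \text{ and }\ I_{A_t}\ge\kappa J/2. \tag{5}$$

**Lemma A.2.** *For every suboptimal $i$ and every $T\ge1$, $N_i(T)\le C(W+\log T)$.*

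*Proof.* Suppose $A_t=i$ and $n_i\ge C_1(W+\log t)$, where $C_1\ge C_0$. Since $t>n_i$, (5) applies. Use (f) at $x=\theta^*-2r$, bounding $\pi_i(x)$ by (b) and $F(x)$ by (4):
$$I_i\le C\big(e^{-cn_i}+WJ/n_i\big)\le C\big(te^{-cn_i}+W/n_i\big)J.$$
For large $C_1$ this is below $\kappa J/2$, contradicting (5). Hence $N_i(T)\le C_1(W+\log T)+1$. ∎

Call $T$ **late** if $\log T\ge C_2W$. The large constant $C_2$ is chosen last: the constants in the next two lemmas do not depend on it. Since $W\ge1$, late rounds can be made to exceed any prescribed constant.

For suboptimal $i$, define
$$Z_{i,n}=nD(\hat\theta_{i,n},\theta^*)+\tfrac12\log n=S_{i,n}+nD(\hat\theta_{i,n},\theta_i)+\tfrac12\log n. \tag{6}$$
The equality holds because $nD(\hat\theta_{i,n},u)$ is the log-likelihood ratio of $\hat\theta_{i,n}$ against $u$.

**Lemma A.3.** *For late $T$ there is a round $s\le T$ with $J(s)\le C/T$. In each of the rounds $s,\dots,T$, all arms are settled, all counts are at least $c\log T$, and:*

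1. *every suboptimal $i$ has $n_i\le C\log T$, and $-\log\pi_i(x)=Z_{i,n_i}+O(1)$ for $|x-\theta^*|\le1/\log T$;*
2. *every optimal $j$ has $q(|\vartheta_j-\theta^*|\ge1/\log T)\le T^{-2}$.*

*Proof.* Some arm is pulled at least $T/K$ times by round $T$. Let $s\ge T/K$ be the round of the last of these pulls. The arm's count is then at least $T/K-1\ge W$, so (5) and (e) give $J(s)\le C/T$.

In round $s$, (a) and (4) give $e^{-Cn_j-W}\le CW/T$ for every $j$. Since $T$ is late, $n_j\ge c\log T\ge W$, and this persists in later rounds. Part 1 follows from Lemma A.2, (c), and the Lipschitz continuity of $D$ on $\mathcal C^2$.

For part 2, let $n_*$ be the smallest count of an optimal arm in round $s$, and put $\eta=n_*^{-2/5}$. By (b), the tail $\pi_j(\theta^*+2\eta)$ is at most $Ce^{-cn_*^{1/5}}$ for optimal $j$ and at most $Ce^{-cn_j}$ for suboptimal $j$. Thus $F(\theta^*+2\eta)\ge\frac12$. Applying (b) with $\delta=4\eta$ to the optimal arm with count $n_*$ gives $1-F(\theta^*+3\eta)\ge ce^{-Cn_*^{1/5}}$. By (d),
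$$C/T\ge J(s)\ge c\,n_*^{-4/5}e^{-Cn_*^{1/5}},$$
so $n_*\ge c\log^5T$. From round $s$ onward, (b) with $\delta=1/(2\log T)$ bounds the probability in part 2 by $Ce^{-c\log^3T}\le T^{-2}$. ∎

**Lemma A.4.** *Let $T$ be late, $s$ as above, and $i$ suboptimal.*

1. *If $A_T=i$, then $Z_{i,n_i}\le\log T+C$ in round $T$.*
2. *In round $s$, $Z_{i,n_i}\ge\log T-C$.*

*Proof.* For part 1 take $x=\theta^*-1/\log T$. Lemma A.3 and (5) give $F(x)\le T^{-2}\le CJ$. By (5) and (f),
$$\kappa J/2\le C\pi_i(x)+CJ/\log T.$$
Hence $\pi_i(x)\ge cJ\ge c/T$, and Lemma A.3(1) applies.

For part 2 take $x=\theta^*+1/\log T$. If an optimal arm attains $\max_j\pi_j(x)$, this maximum is at most $T^{-2}$. Otherwise (g) bounds it by $CJ(s)\le C/T$. In both cases $\pi_i(x)\le C/T$, and Lemma A.3(1) applies. ∎

Put $U_i(L)=\#\{n\ge0:S_{i,n}\le L\}$.

**Lemma A.5.** *For every suboptimal $i$ and every $T\ge3$, $N_i(T)\le CW+U_i(L_T+C)$.*

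*Proof.* By Lemma A.2, at most $CW$ pulls of $i$ occur in rounds that are not late. Consider a pull in a late round $t\le T$, with current count $n$. Then $n\ge c\log t$, so (6) and Lemma A.4(1) give $S_{i,n}\le L_t+C\le L_T+C$. Different pulls have different counts. ∎

## Appendix B. Proof of Theorem 5.1

Almost surely all large $T$ are late. All counts then diverge by Lemma A.3, and (b) gives consistency.

By the strong law, $U_i(L)/L\to1/d_i$ and $Z_{i,n}/n\to d_i$. Lemma A.5 gives $\limsup N_i(T)/\log T\le1/d_i$. Lemma A.4(2) gives the matching lower limit.

Put $x_\pm=\theta^*\pm1/\log T$. Lemma A.3(1) now gives $\pi_i(x_\pm)=T^{-1+o(1)}$ in round $T$, for every suboptimal $i$. By Lemma A.3(2),
$$\max_{i:\theta_i<\theta^*}\pi_i(x_+)-KT^{-2}\ \le\ w_T\ \le\ \sum_{i:\theta_i<\theta^*}\pi_i(x_-)+T^{-2}.$$
Thus $w_T=T^{-1+o(1)}$. ∎

## Appendix C. Proof of Theorem 6.1

Fix a suboptimal arm $i$ and drop its index from $S,U,\tau,\Xi,d$.

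**Lemma C.1.** *For $L\ge0$, $L/d\le\mathbb E\tau(L)\le\mathbb EU(L)\le L/d+C$. Also $\mathbb E\sup_{n\ge0}(-S_n)\le1$.*

*Proof.* The increments of $S_n$ are i.i.d. with mean $d>0$ and finite variance. Lorden's (1970) inequality states that $\mathbb E[S_{\tau(L)}-L]\le\mathbb E[S_1^2]/d$. Wald's identity then gives $L/d\le\mathbb E\tau(L)\le L/d+C$.

Clearly $\tau(L)\le U(L)$. By the strong Markov property,
$$\mathbb E[U(L)-\tau(L)]\le\sum_{k\ge1}\mathbb P(S_k<0)\le\sum_{k\ge1}\big(\mathbb Ee^{-S_1/2}\big)^k<\infty,$$
since $\mathbb Ee^{-S_1/2}$ is the Hellinger affinity of two distinct laws. Finally, $e^{-S_n}$ is a mean-one martingale, so $\mathbb P(\sup_n(-S_n)>z)\le e^{-z}$. ∎

We can now prove the theorem.

**Upper bound.** Lemmas A.5 and C.1 give $\mathbb EN_i(T)\le L_T/d+C$.

**Lower bound.** Let $\mathcal E$ be the event that $T$ is late. By Markov's inequality, $\mathbb P(\mathcal E^c)\le C/\log T$. On $\mathcal E$, the count $n\le N_i(T)$ in round $s$ satisfies $n\asymp\log T$. Since $\psi'(\hat\theta_{i,n})-\psi'(\theta_i)=\Xi_n/n$, we have $nD(\hat\theta_{i,n},\theta_i)\le C\Xi_n^2/n$. By (6) and Lemma A.4(2), there is a constant $C_3$ such that, on $\mathcal E$, this count satisfies $n\le\bar n:=\lceil C_3\log T\rceil$ and
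$$S_n+C_3\Xi_n^2/\log T\ge L_T-C_3. \tag{7}$$

Let $\sigma$ be the first $n\le\bar n$ satisfying (7), or $\bar n$ if there is none. This is a bounded stopping time for the rewards of arm $i$. On $\mathcal E$, we have $\sigma\le N_i(T)$, and (7) holds at $\sigma$. Wald's second identity gives $\mathbb E\Xi_\sigma^2\le C\bar n$. Therefore
$$d\,\mathbb E\sigma=\mathbb ES_\sigma\ge(L_T-C_3)\mathbb P(\mathcal E)-\frac{C_3\mathbb E\Xi_\sigma^2}{\log T}-\mathbb E\sup_n(-S_n)\ge L_T-C.$$
Hence $\mathbb EN_i(T)\ge\mathbb E\sigma-\bar n\,\mathbb P(\mathcal E^c)\ge L_T/d-C$.

**Comparison with the oracle.** The variable $CW+U(L_T+C)$ dominates both $N_i(T)$ and $\tau(L_T)$. All three have expectation $L_T/d+O(1)$. The triangle inequality gives $\mathbb E|N_i(T)-\tau(L_T)|=O(1)$. ∎

## Appendix D. Proof of Theorem 7.1

Rule (2) gives $I_{A_t}\ge J-1/\beta_t$, which proves part 1.

For part 2 we may take $a>0$. If the conclusion fails, then $R_T=o(T^b)$ for all $b>0$ and all $\theta$, so (1) applies. Fix an instance in which arm 1 is the only optimal arm.

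By (1), every other count diverges almost surely. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ give $N_1(T)/T\to1$ almost surely. All arms are thus eventually settled. The map $u\mapsto\int h\,dP_u$ is bounded, continuous and strictly decreasing. By (b), arm 1 eventually has the smallest predicted cost by a margin $c$.

In all sufficiently large rounds, $A_t=i\ne1$ therefore implies $\beta_tI_i\ge c$. Hence $I_i\ge ct^{-a}$ and $J\le I_i+1/\beta_t\le CI_i$.

Fix $\delta\in(0,r)$ and put $x=\theta^*-\delta$. Eventually $F(x)\le Ce^{-c\delta^2t}$ by (b). If such a pull has $n_i\ge a\log t/d_i$, then (f) gives
$$I_i\le C\pi_i(x)+Ce^{-c\delta^2t}+CI_i/\log t.$$
So $\pi_i(x)\ge ct^{-a}$, and (c) gives $n_iD(\hat\theta_i,x)\le a\log t+C$. Consequently, almost surely,
$$\limsup_T\frac{N_i(T)}{\log T}\le\frac a{D(\theta_i,\theta^*-\delta)}.$$
For small $\delta$ the right side is below $1/d_i$, contradicting (1). ∎

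## Appendix E. Proof of Proposition A.1 in Model I

Three remarks apply to both models.

First, each assertion survives an increase of $W$. We may therefore prove them separately and add the resulting variables.

Second, fix a large constant $n_0$. Let $W_0\ge n_0$ be the least integer such that $\hat\theta_{j,n}$ exists and is within $n^{-2/5}$ of $\theta_j$ for all $j$ and all $n\ge W_0$. By Chernoff's bound, failure at a given $n\ge n_0$ has probability at most $Ce^{-cn^{1/5}}$. Thus $W_0$ has all moments. We take $W\ge W_0$.

Third, for increasing $g$ and $x<z$, comparison with an independent copy of $M$ gives
$$\mathrm{Var}_q\,g(M)\ge(g(z)-g(x))^2F(x)(1-F(z)). \tag{8}$$

Now assume Model I. On $\mathcal C$, the prior densities and $\psi''$ are bounded above and away from zero, and $D(u,v)\asymp(u-v)^2$. Let $G(u)=1+\max_{v\in\mathcal C}D(u,v)$. By convexity the maximum is attained at an endpoint, so $G$ is integrable under each prior.

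**Proof of (a).** Fix $j$. Let $Q_n$ be its posterior after $n$ pulls, and let $\mathcal L_n$ be the likelihood, normalized by $\mathcal L_n(\theta_j)=1$. Put $B=[\theta_j-2r/3,\theta_j-r/3]$. By Cauchy–Schwarz,
$$\frac{Q_n(\vartheta_j<\theta_j-r)}{Q_n(B)}\le\Pi_j(B)^{-2}\int_{u<\theta_j-r}\int_B\frac{\mathcal L_n(u)}{\mathcal L_n(v)}\,\Pi_j(dv)\Pi_j(du).$$
The integrand has expectation $e^{-n\gamma}$, where
$$\gamma=\psi(\theta_j)-\psi(v)-\psi(\theta_j+u-v)+\psi(u)=\int_0^{v-u}\!\!\int_0^{\theta_j-v}\psi''(\theta_j-y-z)\,dz\,dy\ge c.$$
The last step holds because both ranges of integration contain $[0,r/3]$. The right tail is symmetric. Thus
$$V_j=1+\sum_{n\ge0}\frac{Q_n(|\vartheta_j-\theta_j|>r)}{Q_n(|\vartheta_j-\theta_j|\le r)}$$
is integrable, and $Q_n(|\vartheta_j-\theta_j|\le r)\ge1/V_j$ for all $n$. The $V_j$ are independent, so $\prod_jV_j$ is integrable. This proves the first claim.

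For the second, $\log\mathcal L_n(u)=(u-\theta_j)\Xi_{j,n}-nD(\theta_j,u)$. Integrating over $[\theta^*+2r,\theta^*+3r]$ gives
$$-\log Q_n(\vartheta_j>\theta^*+2r)\le C+Cn+C\sup_k(|\Xi_{j,k}|-k)_++\log\sup_k\int\mathcal L_k\,d\Pi_j.$$
The first supremum is integrable, since $\mathbb E[|\Xi_{j,k}|;|\Xi_{j,k}|>k]\le C\sqrt k\,e^{-ck}$. The last term is integrable by the maximal inequality for the mean-one martingale $\int\mathcal L_k\,d\Pi_j$.

**Proof of (b) and (e).** For a settled arm with $n$ pulls, the posterior is proportional to $e^{-nD(\hat\theta_j,u)}\Pi_j(du)$. On $\mathcal C$, $D(\hat\theta_j,u)\asymp(u-\hat\theta_j)^2$. Outside $\mathcal C$, $D(\hat\theta_j,u)\ge c$ by convexity. The normalizing constant is therefore of order $n^{-1/2}$.

A Gaussian integral gives the upper bound in (b). Integrating over $[\hat\theta_j+\delta,\hat\theta_j+\delta+n^{-1/2}]$ gives the lower bound.

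For (e), recall that $I(X;Y)$ is at most the average divergence of the law of $Y$ given $X$ from any fixed reference law. Hence
$$I_j\le I(\vartheta_j;Y_j)\le\mathbb E_qD(\vartheta_j,\hat\theta_j)\le\frac Cn+C\sqrt n\,e^{-cn}\int G\,d\Pi_j\le\frac Cn. \tag{9}$$

**Proof of (c).** Let $i$ be settled and suboptimal, and let $|x-\theta^*|\le2r$. On $[x,\theta^*+3r]$, the derivative $\partial_uD(\hat\theta_i,u)=\psi'(u)-\psi'(\hat\theta_i)$ lies between two positive constants. Beyond this interval, $D(\hat\theta_i,u)\ge D(\hat\theta_i,x)+c$. Integration gives
$$\mathbb E_q[G(\vartheta_i);\vartheta_i>x]\asymp\pi_i(x)\asymp n_i^{-1/2}e^{-n_iD(\hat\theta_i,x)}. \tag{10}$$

**Proof of (d).** Let $\phi(y)=(1+e^{-y})^{-1}$ and $g(u)=\int\phi\,dP_u$. The derivative $g'(u)=\mathrm{Cov}_{P_u}(\phi(Y),Y)$ is positive and continuous. For any square-integrable nonconstant function $\varphi(M)$, Pinsker's inequality and Cauchy–Schwarz give
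$$I_j\ge2\,\mathrm{Var}_q\,\mathbb E_q[g(\vartheta_j)\mid M]\ge\frac{2\,\mathrm{Cov}_q(g(\vartheta_j),\varphi(M))^2}{\mathrm{Var}_q\,\varphi(M)}. \tag{11}$$

Harris's inequality states that bounded coordinatewise nondecreasing functions of independent variables have nonnegative covariance (see Boucheron et al., 2013). Apply it to $g(M)$ and
$$\sum_jg(\vartheta_j)-g(M)=\min_k\sum_{j\ne k}g(\vartheta_j).$$
It yields $\sum_j\mathrm{Cov}_q(g(\vartheta_j),g(M))\ge\mathrm{Var}_q\,g(M)$. By (11),
$$J\ge2K^{-2}\,\mathrm{Var}_q\,g(M).$$
This is (3). Together with (8), it proves the first claim of (d), and hence (4).

For the second claim, if the left side of (4) is at least $\frac14$, then $J\ge c/W$. Otherwise the quartiles $x<z$ of $M$ lie in $[\theta^*-2r,\theta^*+2r]$.

Fix $u$ in that interval and any arm, settled or not. Its log-likelihood $\ell$ satisfies $\ell''\ge-Ct$ on $\mathcal C$. So $\ell\ge\ell(u)-C$ on one of the two intervals of length $r/\sqrt t$ adjacent to $u$. Its posterior density at $u$ is thus at most $C\sqrt t$. The density of $M$ is at most the sum of the arms' densities. Therefore $z-x\ge c/\sqrt t$, and the first claim gives $J\ge c/t$.

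**Proof of (f).** Put $M_{-i}=\max_{j\ne i}\vartheta_j$ and $\iota(z)=I(\max(\vartheta_i,z);Y_i)$. By data processing, $\iota$ is nonincreasing, and (9) bounds it by $C/n_i$. Since $M_{-i}$ is independent of $(\vartheta_i,Y_i)$,
$$I_i\le I(M;Y_i\mid M_{-i})=\mathbb E_q\iota(M_{-i})\le\iota(x)+\frac C{n_i}q(M_{-i}\le x).$$
The last probability is at most $F(x)+\pi_i(x)$.

Let $P^-$ be the law of $Y_i$ given $\vartheta_i\le x$, and let $P^0$ be its law given $|\vartheta_i-\hat\theta_i|\le r$. The second event is contained in the first and has probability at least $\frac12$, so $P^-\ge P^0/2$. By convexity,
$$\mathrm{KL}(P_u\|P^-)\le\log2+\mathrm{KL}(P_u\|P^0)\le G(u).$$
Using $P^-$ as the reference law and then (10),
$$\iota(x)\le\mathbb E_q[G(\vartheta_i);\vartheta_i>x]\le C\pi_i(x).$$

**Proof of (g).** By (b), $\pi_j(x)\le\pi_i(x)\le\frac12$ for all $j$. Also $\mathbb E_qg(\vartheta_i)\le g(\theta^*-3r)+Ce^{-cn_i}\le g(x)-c$. By independence,
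$$\mathrm{Cov}_q\big(g(\vartheta_i),\mathbf 1_{M>x}\big)=\mathrm{Cov}_q\big(g(\vartheta_i),\mathbf 1_{\vartheta_i>x}\big)\prod_{j\ne i}(1-\pi_j(x))\ge c\,\pi_i(x).$$
Since $\mathrm{Var}_q\mathbf 1_{M>x}\le K\pi_i(x)$, (11) gives the claim. ∎

## Appendix F. Proof of Proposition A.1 in Model II

Put $N=\mathrm{diag}(n_j)$ and $k_j=n_j+1$, and set $\hat\theta_{j,0}=\theta_j$. The posterior is $\mathcal N(m,\Sigma)$, where
$$\Sigma=(\Lambda+N)^{-1}\preceq\Lambda^{-1},\qquad m=\Sigma(\Lambda m^0+N\hat\theta)=\hat\theta+\Sigma\Lambda(m^0-\hat\theta).$$
With $\Gamma=\mathrm{diag}(1/k_j)$ and $H=\Lambda-\mathrm{Id}$, the resolvent identity gives $\Sigma=\Gamma-\Gamma(H-H\Sigma H)\Gamma$. Also $\Sigma_{jj}\ge1/(\Lambda_{jj}+n_j)$. Hence
$$\Sigma_{jj}\asymp\frac1{k_j},\qquad\frac1{\Sigma_{jj}}=n_j+O(1),\qquad|\Sigma_{jl}|\le\frac C{k_jk_l}\quad(j\ne l), \tag{12}$$
$$|m_j-\hat\theta_j|\le C(1+\|\hat\theta-\theta\|_\infty)/k_j. \tag{13}$$
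The bounds (12) also hold for the remaining coordinates after conditioning on some of them, because the conditional precision matrix is a principal submatrix of $\Lambda+N$.

The variable $B=1+\sup_{j,n}|\hat\theta_{j,n}-\theta_j|$ has all moments. Take $W\ge W_1:=W_0+CB^2$, with $C$ so large that $n_j\ge W_1$ implies $|m_j-\hat\theta_j|\le n_j^{-1/2}$.

**Proof of (b), (c) and (e).** Gaussian tail bounds now give (b). For (e), $I_j\le\frac12\log(1+\Sigma_{jj})\le C/n_j$. When all arms are settled, (12) and (13) give
$$\frac{(x-m_i)^2}{2\Sigma_{ii}}=\frac{n_i(x-\hat\theta_i)^2}2+O(1).$$
Mills' ratio gives (c).

**Proof of (a).** At $x=\theta^*+2r$ we have $\pi_j(x)\ge c\exp(-Ck_j(x-m_j)^2)$. The quantity $k_j(x-m_j)^2$ is at most $Cn_j$ if $n_j\ge W_1$, and at most $CW_1B^2$ otherwise. Since $W_1B^2$ is integrable, the second claim follows.

For the first claim, let $\rho$ be the distance from $m$ to the box $\{u:\|u-\theta\|_\infty\le r/2\}$ in the norm defined by $\Sigma^{-1}$. In this norm, a ball of radius $c/(1+\rho)$ around the nearest point lies inside the box of radius $r$. Thus
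$$q(\|\vartheta-\theta\|_\infty\le r)\ge c(1+\rho)^{-K}e^{-\rho^2/2}. \tag{14}$$
By convex duality, $\rho$ is the positive part of the supremum of
$$X_{\mathbf n,\omega}=\omega^\top(m-\theta)-\tfrac r2\|\omega\|_1$$
over $\omega^\top\Sigma\omega=1$, where $\mathbf n$ is the count vector. Under $\mathbb P$, these variables form a Gaussian process with
$$\mathrm{Var}\,X_{\mathbf n,\omega}=\omega^\top\Sigma N\Sigma\omega=1-\omega^\top\Sigma\Lambda\Sigma\omega\le1-c/\|\omega\|_1^2.$$
The last step uses $1\le\|\omega\|_1\|\Sigma\omega\|_\infty$.

We have $|\omega_j|\le(\Lambda_{jj}+n_j)^{1/2}$. Coordinates with $n_j\ge W_1$ satisfy $|m_j-\theta_j|\le r/4$. The others satisfy $|\omega_j||m_j-\theta_j|\le CB\sqrt{W_1}\le CW_1$. Consequently
$$X_{\mathbf n,\omega}\le CW_1-\tfrac r4\|\omega\|_1.$$

Split the indices $(\mathbf n,\omega)$ according to whether $\|\omega\|_1$ exceeds a large constant. Where it does, the expected supremum is at most $-1$ and the variances are at most $1$. Where it does not, the expected supremum is at most $C$ and the variances are at most $1-c$.

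The Gaussian concentration inequality states that the supremum of a separable Gaussian process with variances at most $v$ exceeds its mean by $z$ with probability at most $e^{-z^2/(2v)}$ (Boucheron et al., 2013). Applying it to both classes,
$$\mathbb P\big(\sup_{\mathbf n}\rho>z\big)\le Ce^{-z^2/2-z}\qquad(z\ge0).$$
Hence $\sup_{\mathbf n}(1+\rho)^Ke^{\rho^2/2}$ is integrable, and (14) proves the first claim.

**Proof of (d).** The variable $Y_j$ is Gaussian under $q$, and Gaussians maximize entropy at a given variance. So
$$I_j\ge\frac12\log\frac{\mathrm{Var}_qY_j}{\mathbb E_q\mathrm{Var}_q(Y_j\mid M)}\ge c\,\mathrm{Var}_q\mathbb E_q[\vartheta_j\mid M]\ge c\,\frac{\mathrm{Cov}_q(\vartheta_j,\varphi(M))^2}{\mathrm{Var}_q\varphi(M)}. \tag{15}$$

Let $p_j=q(\vartheta_j=M)$ and $v=\sum_jp_j/k_j\ge1/t$. Gaussian integration by parts gives $p=(\Lambda+N)\mathrm{Cov}_q(\vartheta,M)$. Hence $v\le C\max_j|\mathrm{Cov}_q(\vartheta_j,M)|$. The Gaussian Poincaré inequality gives $\mathrm{Var}_qM\le\sum_jp_j\Sigma_{jj}\le Cv$. Taking $\varphi(M)=M$ in (15),
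$$J\ge cv\ge c\max\{\mathrm{Var}_qM,\ 1/t\}. \tag{16}$$
Together with (8), this proves (3) and (d).

**Proof of (g).** Fix $l\ne i$ and regress $\vartheta_i$ on $\vartheta_l$. By (12), the coefficient is $O(1/n_i)$, and the independent residual has variance $O(1/n_i)$. Since $x-m_l$ is bounded, $\mathbb E_q[|\vartheta_l-m_l|\mid\vartheta_l>x]\le C$. Thus
$$\mathbb E_q[|\vartheta_i-m_i|;\vartheta_l>x]\le Cn_i^{-1/2}\pi_l(x).$$
For large $n_0$ it follows that
$$\mathrm{Cov}_q(\vartheta_i,\mathbf 1_{M>x})\ge(x-m_i)\pi_i(x)-Cn_i^{-1/2}\sum_{l\ne i}\pi_l(x)\ge r\,\pi_i(x).$$
Now use (15) and $\mathrm{Var}_q\mathbf 1_{M>x}\le K\pi_i(x)$.

**Proof of (f).** Correlation lets a suboptimal arm carry information about $M$ even when it is almost certainly not the best. We bound this information by constructing a variable close to $\vartheta_i$ and independent of $M$. All probabilities below are under $q$, extended by auxiliary randomness.

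We use Berbee's (1979) coupling lemma. Given a real variable $\xi$, a random vector $V$ and an independent uniform variable, there is a function $\xi'$ of the three with the following properties. It has the law of $\xi$, it is independent of $V$, and $q(\xi'\ne\xi)$ equals the total variation distance between the law of $(V,\xi)$ and the product of its marginals. In particular:

> If $V$ agrees, outside an event of probability $p$, with a vector independent of $\xi$, then $q(\xi'\ne\xi)\le2p$.

If $\xi$ is standard normal, truncating $\xi^2$ and $\xi'^2$ at $4\lambda$ then gives
$$\mathbb E_q(\xi-\xi')^2\le C(\lambda p+e^{-\lambda})\qquad(\lambda\ge1). \tag{17}$$

Relabel the arms so that $i=K$ and $n_1\ge\dots\ge n_{K-1}$. The Cholesky decomposition provides independent standard normals $\xi_1,\dots,\xi_K$ such that $\vartheta_j$ depends only on $\xi_1,\dots,\xi_j$. Write $\vartheta_K=m_K+\sum_lb_l\xi_l$. Then
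$$b_l^2=\frac{\mathrm{Cov}_q(\vartheta_K,\vartheta_l\mid\vartheta_{<l})^2}{\mathrm{Var}_q(\vartheta_l\mid\vartheta_{<l})},$$
and the conditional form of (12) gives
$$b_K^2\le\frac C{n_K},\qquad b_l^2\le\frac C{n_K^2k_l}\quad(l<K).$$
Put $M'=\max_{j<K}\vartheta_j$ and $V=(M,M')$. Each coupling below uses fresh auxiliary randomness.

*The last coordinate.* Let $\zeta$ equal $\xi_K$ if $M'>x$, and a fresh standard normal otherwise. Let $\tilde V$ equal $(M',M')$ if $M'>x$, and $V$ otherwise. Given $\xi_{<K}$, the variable $\zeta$ is standard normal and independent of $\tilde V$. The same therefore holds unconditionally.

Moreover, $V=\tilde V$ unless $\vartheta_K>x$. The lemma yields $\xi_K'$, independent of $V$, with $q(\xi_K'\ne\zeta)\le2\pi_K(x)$. Since arm $K$ is settled, $\pi_K(x)\ge e^{-\lambda}$ for some $\lambda=Cn_K$. Apply (17) with this $\lambda$, and note that
$$\mathbb E_q(\xi_K-\zeta)^2=2q(M'\le x)\le2F(x)+2\pi_K(x).$$
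We obtain
$$b_K^2\,\mathbb E_q(\xi_K-\xi_K')^2\le C\big(\pi_K(x)+F(x)/n_K\big). \tag{18}$$

*The other coordinates.* For $l<K$, apply the lemma to $\xi_l$ and the vector $(V,\xi_{>l})$. Unless the maximum is attained at an index $j\ge l$, both entries of $V$ equal $\max_{j<l}\vartheta_j$, which is a function of $\xi_{<l}$. So we may take $p=\sum_{j\ge l}p_j$. For $l=1$ this bound is trivial.

Use (17) with $\lambda=\log(et)$. Since $k_j\le k_l$ for $l\le j<K$, and $1/t\le v$,
$$b_l^2\,\mathbb E_q(\xi_l-\xi_l')^2\le\frac{C\log(et)}{n_K^2}(v+p_K)\le\frac{C\log(et)}{n_K^2}\big(J+\pi_K(x)+F(x)\big). \tag{19}$$
The last step uses (16) and $p_K\le\pi_K(x)+F(x)$.

*Combining the couplings.* The variables $\xi'_{>l}$ are functions of $(V,\xi_{>l})$ and their own auxiliary randomness. Thus $\xi_l'$ is independent of $(V,\xi'_{>l})$. By downward induction, $(\xi_1',\dots,\xi_K')$ is independent of $V$. In particular, $\vartheta'=m_K+\sum_lb_l\xi_l'$ is independent of $M$.

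Use the law of $\vartheta'$ plus independent standard normal noise as the reference law for $Y_K$. Joint convexity of the divergence, applied conditionally on $M$, gives
$$I_K\le\tfrac12\mathbb E_q(\vartheta_K-\vartheta')^2\le\tfrac K2\sum_lb_l^2\,\mathbb E_q(\xi_l-\xi_l')^2.$$
Substituting (18) and (19) proves (f). ∎
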